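\documentclass[reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,hyperref}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\fa}{\mathfrak a}
\newcommand{\sL}{\mathsf L}
\newcommand{\sJ}{\mathsf J}
\DeclareMathOperator{\ISS}{ISS}

\begin{document}

\title{Positivity and the range of the iterated-sums signature}
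\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which word series are iterated-sums signatures of real time series, which are limits of such signatures, and which are expected signatures of bounded martingales. Each answer is a positivity condition on the quasi-shuffle algebra. The second replaces Chow's theorem, which fails for iterated sums. The third is a system of linear matrix inequalities. It implies that every time-warping invariant polynomial inequality for martingales in a ball has, up to an arbitrarily small constant, a proof by sums of squares.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For the iterated-integrals signature, algebra describes the range at every finite level: by Chow's theorem, each character of the shuffle algebra agrees up to that level with the signature of a path \cite[Theorem 7.28]{FV}. The \emph{iterated-sums signature} of J.~Diehl, K.~Ebrahimi-Fard and N.~Tapia is a character of the quasi-shuffle algebra, but Chow's theorem fails for it \cite{DET1}. Indeed, a sum of squared increments cannot be negative. C.~Bellingeri and R.~Penaguiao \cite{BP} have studied the complex Zariski closure of the range, which does not see such inequalities. To our knowledge, the real range has not been described, even for scalar time series.

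The same question arises for expected signatures. In finance, a candidate expected signature is inferred from market prices \cite{LNP}, and one would like to know whether some martingale produces it. Uniqueness in the moment problem for signatures was studied by I.~Chevyrev and T.~Lyons \cite{CL}. As for existence, G.~Zhao \cite[Theorem 19.3]{Zhao} has recently shown that a normalized series with positive radius of convergence is the mean of a random shuffle character exactly when it is nonnegative on shuffle squares. This produces a law on a group, but no process. Paths of bounded length are treated in \cite[Section 4]{VM}.

Our starting point is the paper \cite{DET2} on generalized iterated-sums signatures. It stresses that the signature respects, besides the product $\star$, the two operations $\succ$ and $\bullet$ into which $\star$ splits. We show that these operations also encode the inequalities. A character $g$ is the signature of a time series with at most $N$ increments if and only if
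\[
\langle g,w\rangle^2\le N\langle g,w\bullet w\rangle
\]
for all $w$ without constant term (Theorem~\ref{thm:finite}). In dimension one, it is a limit of signatures if and only if $\langle g,w\bullet w\rangle\ge0$ for all such $w$. In any dimension, the same is true once squares are replaced by nonnegative summands (Theorem~\ref{thm:chow}).

For martingales, squares suffice in every dimension. A normalized series $\ell$ is the expected signature of a c\`adl\`ag martingale in the unit ball if and only if
\[
\langle\ell,u\succ[i]\rangle=0,\qquad
\langle\ell,u\star u\rangle\ge0,\qquad
\langle\ell,w\bullet w\rangle\ge0,\qquad
\langle\ell,\theta\star u\star u\rangle\ge0
\]
for all $u,w,i$, where $\theta=\e-\sum_i[i]\star[i]$ (Theorem~\ref{thm:mart}). No further growth condition is imposed. By duality we obtain a Positivstellensatz for martingale inequalities, with certificates that do not depend on the number of steps (Theorem~\ref{thm:sos}).

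The proof for martingales uses D.~L.~Burkholder's value function \cite{Bur}, in the general form given by M.~Beiglb\"ock and M.~Nutz \cite{BN}. That method yields pathwise certificates which need not be polynomial. We also borrow the viewpoint of occupation measures \cite{KS}, which underlies the semidefinite relaxations for given diffusions in \cite{LPZ,HJV}. Convergence is proved in \cite{HJV} on bounded domains, by means of Putinar's theorem \cite{Put}. That theorem does not apply here, because the signature of a bounded martingale is in general unbounded. The main task is to construct measures and an It\^o formula from the algebraic conditions alone.

\smallskip

Section~\ref{sec:alg} introduces the notions of positivity. Section~\ref{sec:iss} treats time series and Section~\ref{sec:mart} treats martingales. The proofs in these two sections are independent of each other.

\section{Positivity on the quasi-shuffle Hopf algebra}\label{sec:alg}

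We use the notation of \cite{DET2}. Let $A=\{1,\dots,d\}$, and let $\mathfrak A$ be the set of \emph{brackets} $\fa=[i_1\cdots i_n]$, that is, of nonconstant commutative monomials in $A$. Put $z^\fa=z_{i_1}\cdots z_{i_n}$. Let $H$ be the real vector space spanned by the words over $\mathfrak A$, let $\e$ be the empty word, and let $H^+$ be the span of the other words. The \emph{weight} of a word is its total number of letters from $A$. The commutative and associative quasi-shuffle product $\star$ has unit $\e$. On $H^+$ it is given recursively by $v\star w=v\succ w+w\succ v+v\bullet w$, where
\[
u\succ v\fa=(u\star v)\fa,\qquad u\fa\bullet v\mathfrak b=(u\star v)[\fa\mathfrak b].
\]

The dual $H'$ is the algebra of word series under concatenation, with unit $\varepsilon$ and the topology of pointwise convergence. We write $\langle\ell,u\rangle$ or $\ell(u)$ for the pairing. The characters of $(H,\star)$ form a closed group $G\subset H'$. The signature of a time series $x=(x_0,\dots,x_N)$ in $\R^d$, with increments $\delta x_k=x_k-x_{k-1}$, is
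\[
\ISS(x)=\Xi(\delta x_1)\cdots\Xi(\delta x_N)\in G,\qquad
\Xi(z)=\varepsilon+\sum_{\fa\in\mathfrak A}z^\fa\fa .
\]
The product of the first $k$ factors is denoted by $\ISS(x)_{0,k}$. Signatures separate the points of $H$: the coefficient of $\fa_1\cdots\fa_p$ in $w$ is that of $\delta x_1^{\fa_1}\cdots\delta x_p^{\fa_p}$ in the polynomial $\langle\ISS(x),w\rangle$.

\subsection{Summands}

Let $\cR=H[z_1,\dots,z_d]$ be the polynomial algebra over $(H,\star)$, and let $\cI$ be the ideal generated by the $z_i$. \emph{From now on, juxtaposition and powers of elements of $H$ refer to $\star$.} The real characters of $\cR$ are the points $(s,z)$ of $G\times\R^d$, and we view elements of $\cR$ as functions on this set.

Define a linear bijection $\Sigma\colon\cI\to H^+$ by $\Sigma(uz^\fa)=u\succ\fa$. Let $\delta$ be its inverse, extended to $H$ by $\delta\e=0$. The recursions above say that
\[
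\Sigma(ua)=u\succ\Sigma a,\qquad \Sigma(ab)=\Sigma a\bullet\Sigma b\qquad(u\in H,\ a,b\in\cI),
\]
and that $u\mapsto u'\coloneqq u+\delta u$ is an algebra morphism $H\to\cR$. We have $u'(s,z)=\langle s\,\Xi(z),u\rangle$, and therefore
\begin{equation}\label{eq:sum}
\langle\ISS(x),\Sigma a\rangle=\sum_{k=1}^N a\bigl(\ISS(x)_{0,k-1},\delta x_k\bigr).
\end{equation}
We shall use the elements
\[
X_i=[i],\qquad q=z_1^2+\dots+z_d^2,\qquad \tau=\Sigma q,\qquad \theta=\e-|X|^2 .
\]
Thus $X$ is the position and $\tau$ is the quadratic variation, with $X'=X+z$ and $\tau'=\tau+q$.

\subsection{Positive functionals}

A linear functional on a commutative algebra is called \emph{positive} if it is nonnegative on squares.

\begin{definition}
A series $\ell\in H'$ is \emph{$\bullet$-positive} if $\ell(w\bullet w)\ge0$ for all $w\in H^+$. It is \emph{strongly $\bullet$-positive} if $\ell(\Sigma c)\ge0$ for every $c\in\cI^2$ that is nonnegative on $G\times\R^d$.
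\end{definition}

The first condition is the second one restricted to squares $c=a^2$ with $a\in\cI$. By \eqref{eq:sum}, signatures satisfy both. To a $\bullet$-positive $\ell$ we attach the functionals
\[
\mu(a)=\ell(\Sigma a),\qquad \mu_{ij}(r)=\mu(rz_iz_j),\qquad \nu(r)=\mu(rq)\qquad(a\in\cI,\ r\in\cR).
\]
Then $\nu$ is positive, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\mu_{ij}(r_1r_2)^2\le\nu(r_1^2)\,\nu(r_2^2).
\end{equation}

For a positive functional $\varphi$ on a commutative unital algebra, put $\|r\|_\infty=\limsup_n\varphi(r^{2n})^{1/2n}$. We call $r$ \emph{bounded} for $\varphi$ if this number is finite.

\begin{lemma}\label{lem:bounded}
If $r$ is bounded for $\varphi$, then $\varphi(r^2b^2)\le\|r\|_\infty^2\varphi(b^2)$ for all $b$. In particular, the bounded elements form a subalgebra. If $r\in\cR$ is bounded for $\nu$, then $\mu(r^2a^2)\le\|r\|_\infty^2\mu(a^2)$ for all $a\in\cI$.
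\end{lemma}

\begin{proof}
Put $y_n=\varphi(r^{2n}b^2)$. Since $y_n^2\le y_0y_{2n}$, we have $y_1^n\le y_0^{n-1}y_n$ when $n$ is a power of two. Also $y_n^2\le\varphi(r^{4n})\varphi(b^4)$. Taking $n$-th roots proves the first claim. For the last one, use $y_n=\mu(r^{2n}a^2)$, for which \eqref{eq:cs} gives $y_n^2\le C_a\,\nu(r^{4n})$.
\end{proof}

\section{Iterated-sums signatures}\label{sec:iss}

\subsection{Positive characters}

Fix a $\bullet$-positive character $g$, with associated functionals $\mu$ and $\nu$, and put $T=\langle g,\tau\rangle$. We show that $g$ determines a time axis, on which it is given by iterated integrals. For $c_1,\dots,c_k\in\cI^2$, define recursively $\Sigma(c_1,\dots,c_k)=\Sigma\bigl(\Sigma(c_1,\dots,c_{k-1})\,c_k\bigr)$.

\begin{theorem}\label{thm:structure}
For each $c\in\cI^2$ there is a unique finite signed measure $m_c$ on $[0,T]$ such that $\int p\,dm_c=\mu(p(\tau)c)$ for all polynomials $p$. There is an at most countable family of points $(t_j,s_j,\zeta_j)\in[0,T]\times G\times(\R^d\setminus\{0\})$ with the following properties.
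\begin{enumerate}
\item The intervals $[t_j,t_j+|\zeta_j|^2)$ are disjoint and contained in $[0,T]$.
\item The measure $m_c$ is the sum of the masses $c(s_j,\zeta_j)$ at the points $t_j$ and of an absolutely continuous measure $m_c^0$. The latter vanishes for $c\in\cI^3$.
\item For $c,\tilde c\in\cI^2$ we have $m_{(\Sigma c)\tilde c}(dt)=m_c([0,t))\,m_{\tilde c}(dt)$. Consequently,
\[
\langle g,\Sigma(c_1,\dots,c_k)\rangle=\int_{y_1<\dots<y_k}m_{c_1}(dy_1)\cdots m_{c_k}(dy_k).
\]
\end{enumerate}
\end{theorem}

The intervals in (1) resemble those in A.~Gnedin's representation of composition structures \cite{Gne}. There, all iterated sums are nonnegative by assumption. Here only single sums of squares are assumed nonnegative, and positivity of iterated sums of squares has to be derived.

Let $\cH$ be the real Hilbert space obtained from $\cI$ with the form $(a,b)=\mu(ab)$.

\begin{lemma}\label{lem:operators}
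For $a\in\cI$, multiplication by $a$ and by $\Sigma(a^2)$ are bounded operators on $\cH$. As operators,
\[
0\le\Sigma(a^2)\le\Sigma(a^2)+a^2\le\|a\|^2,\qquad 0\le\tau\le\tau'\le T.
\]
\end{lemma}

\begin{proof}
Let $\lambda>0$, $c=a^2+\lambda q$, $Q=\Sigma c$ and $t=\mu(c)$. For a polynomial $\phi$, write $\phi[\cdot,\cdot]$ for its divided difference. We have $\delta\phi(Q)=\phi(Q')-\phi(Q)=\phi[Q,Q']\,c$. Since $g$ is a character,
\begin{equation}\label{eq:telescope}
\Sigma(\phi[Q,Q']\,c)=\phi(Q)-\phi(0),\qquad \mu(\phi[Q,Q']\,c)=\phi(t)-\phi(0).
\end{equation}
For $\phi(y)=y^{2n+1}$,
\[
2\phi[Q,Q']=Q^{2n}+(Q')^{2n}+(Q+Q')^2\sum_{k=0}^{n-1}Q^{2k}(Q')^{2n-2-2k}.
\]
Hence $\lambda\nu(Q^{2n}+(Q')^{2n})\le2t^{2n+1}$. By Lemma~\ref{lem:bounded}, $Q$ and $Q'$ are commuting self-adjoint operators of norm at most $t$. Clearly $Q\le Q'$.

The functional $p\mapsto\mu(p(Q,Q')c)$ is therefore given by a positive measure on $[-t,t]^2$, and the second identity in \eqref{eq:telescope} extends to $\phi\in C^1$. Take $\phi(y)=-\min(y,0)^2$. The right-hand side is zero, whereas $\phi[y,y']$ is nonnegative, and positive for $y<0$. So the measure is carried by $\{y\ge0\}$. It follows that $\|Q-t/2\|_\infty\le t/2$ for $\nu$, whence $Q\ge0$ by Lemma~\ref{lem:bounded}.

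The case $a=0$, $\lambda=1$ is the claim about $\tau$. For general $a$, subtract $\lambda\tau$ from $Q$ and $\lambda\tau'$ from $Q'$, and let $\lambda\to0$. Finally, $a^2\le\|a\|^2$ shows that multiplication by $a$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\sL(a,b)$ and $\sJ(a)$ be the operators of multiplication by $\Sigma(ab)$ and by $a$. By Lemma~\ref{lem:operators} and polarization, they extend continuously to all $a,b\in\cH$. They are self-adjoint, they commute, and $0\le\sL(a,a)\le\|a\|^2$. Applying $g$ to $\Sigma(a^2)\star\Sigma(b^2)$ gives
\begin{equation}\label{eq:key}
\|a\|^2\|b\|^2=(\sL(a,a)b,b)+(\sL(b,b)a,a)+\|\sJ(a)b\|^2,
\end{equation}
first on $\cI$ and then on $\cH$.

Let $\Pi$ be the joint spectral resolution of $(\tau,\tau')$. If $B$ is a bounded Borel function of this pair, then
\begin{equation}\label{eq:module}
\sL(Ba,b)=\sL(a,Bb),\qquad \sJ(Ba)=B\sJ(a).
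\end{equation}
Moreover, for $a,b\in\cI$ and $r\in\cR$,
\begin{equation}\label{eq:move}
\sL(B(ra),b)=\sL(Ba,rb),\qquad (B(ra),b)=(Ba,rb).
\end{equation}
These identities are clear for polynomial $B$, and they pass to strong limits. Define $\bar m_c$, linearly in $c$, by $\bar m_{ab}=(\Pi(\cdot)a,b)$. This is well defined, as the moments of $\bar m_c$ are $\mu(p(\tau,\tau')c)$. Let $m_c$ be its first marginal. By \eqref{eq:move}, $\Pi$ and $\bar m_q$ have the same null sets.

\emph{Step 1: the past does not depend on the future.} For $t\ge0$, put $P_t=\Pi\{\tau\le t\}$ and $F_t=\Pi\{\tau'>t\}$. We claim that
\begin{equation}\label{eq:causal}
\sL(F_ta,b)P_t=0\qquad(a,b\in\cH).
\end{equation}
By \eqref{eq:telescope}, $\sum_i\sL(\phi[\tau,\tau']z_i,z_i)=\phi(\tau)-\phi(0)$ for $\phi\in C^1$. Take $\phi(y)=\max(y-t,0)^2$ and $B=\phi[\tau,\tau']\ge0$. The projections $F^{(k)}=\Pi\{B\ge1/k\}$ increase to $F_t$. By \eqref{eq:module}, $\sL(Dz_i,z_i)\ge0$ for every bounded Borel function $D\ge0$ of $(\tau,\tau')$. Hence
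\[
0\le\sL(F^{(k)}z_i,F^{(k)}z_i)\le k\,\sL(Bz_i,z_i)\le k\,\phi(\tau).
\]
Since $\phi(\tau)P_t=0$, we obtain $\sL(F_tz_i,F_tz_i)P_t=0$. The Cauchy--Schwarz inequality gives $\sL(F_tz_i,b)P_t=0$. Now \eqref{eq:causal} follows from \eqref{eq:move} and continuity.

\emph{Step 2: jumps.} For $a,b\in\cH_t\coloneqq P_tF_t\cH$, equations \eqref{eq:key} and \eqref{eq:causal} give $\|\sJ(a)b\|=\|a\|\|b\|$. Thus $\sJ(a)^2=\|a\|^2$ on $\cH_t$, and by polarization $\sJ(a)\sJ(b)=(a,b)$ there. A product of invertible operators is nonzero, so $\cH_t$ contains no pair of nonzero orthogonal vectors. Hence $\dim\cH_t\le1$.

Letting $t$ vary, we see that off the diagonal $\Pi$ consists of countably many atoms $(t_j,t_j')$ of rank one, and that the intervals $[t_j,t_j')$ are disjoint. Let the unit vector $v_j$ span the $j$-th atom, with its sign chosen so that $\sJ(v_j)v_j=v_j$. By \eqref{eq:module}, $\sJ(a)v_j=(a,v_j)v_j$. So $a\mapsto(a,v_j)$ is a nonzero multiplicative functional on the ideal $\cI$, and it extends to a character $(s_j,\zeta_j)$ of $\cR$. Therefore
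\begin{equation}\label{eq:atom}
(a,v_j)=a(s_j,\zeta_j),\qquad \bar m_c\{(t_j,t_j')\}=c(s_j,\zeta_j),\qquad t_j'-t_j=|\zeta_j|^2.
\end{equation}

The $j$-th atom thus contributes $\phi(t_j')-\phi(t_j)$ to the identity $\int\phi[y,y']\,d\bar m_q=\phi(T)-\phi(0)$. It follows that the diagonal part of $\bar m_q$ is Lebesgue measure on the complement of the intervals. So the diagonal part $m_c^0$ of every $\bar m_c$ is absolutely continuous. Since $\sum_i\sJ(z_i)^2=\tau'-\tau$ and $\sJ(rz_i)^2=\sJ(r^2z_i)\sJ(z_i)$, we have
\begin{equation}\label{eq:diag}
\sJ(a)\,\Pi\{\tau=\tau'\}=0\qquad(a\in\cH).
\end{equation}
This proves (1) and (2).

\emph{Step 3: partial sums.} Fix $a\in\cI$. Put $a_t=\Pi\{\tau<t\}a$ and $V(t)=\|a_t\|^2=m_{a^2}([0,t))$. By \eqref{eq:module},
\[
\sL(a,a)=\sL(a_t,a_t)+\sL(a-a_t,a-a_t).
\]
There are no atoms on the diagonal, so $\Pi\{\tau\ge t\}\le F_t$. By \eqref{eq:causal}, the second term vanishes on $\{\tau\le t\}$. Hence $\sL(a,a)\le V(t)$ there.

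For $b$ supported on $\{\tau\ge t\}$, apply \eqref{eq:key} to $a_t$ and $b$. Its last two terms vanish by \eqref{eq:causal} and \eqref{eq:module}. Hence $\sL(a,a)\ge\sL(a_t,a_t)=V(t)$ on $\{\tau\ge t\}$.

These two bounds give $\sL(a,a)=V(t_j)$ on the $j$-th atom. Applied along finer and finer partitions, they also give $V(\tau)\le\sL(a,a)\le V(\tau+)$. As $V$ is continuous away from the $t_j$, we conclude that $\sL(a,a)=V(\tau)$. Squares span $\cI^2$, so multiplication by $\Sigma c$ is the operator $m_c([0,\tau))$ for every $c\in\cI^2$. This is (3).
\end{proof}

\subsection{A Chow theorem over the reals}

We identify $z\in\R^d$ with $\sum_iz_i[i]\in H'$. Let $\Psi$ be Hoffman's exponential, an isomorphism from the shuffle algebra over $\mathfrak A$ onto $(H,\star)$ \cite{Hof}. For $s\in G$, put
\[
h(s)=\sum_{w\in A^*}\langle s,\Psi w\rangle\,w .
\]
This is a character of the shuffle algebra over $A$, and $h(\ISS(x))=e^{\delta x_1}\cdots e^{\delta x_N}$ \cite[Section 3.1]{DET2}. Let $H_0\subset H$ be the subalgebra spanned by the $\Psi w$ with $w\in A^*$.

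\begin{theorem}\label{thm:chow}
A series $g\in H'$ is a limit of iterated-sums signatures of real time series if and only if it is a strongly $\bullet$-positive character. A $\bullet$-positive character is such a limit whenever $d=1$, or all elements of $H_0$ are bounded for $\nu$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:sum}. For the converse, let $g$ be a $\bullet$-positive character and consider the series
\[
C(s,z)=h(s)\bigl(\Xi(z)e^{-z}-\varepsilon\bigr)h(s)^{-1}.
\]
Its coefficients $C_w$ lie in $\cI^2$. For any time series, telescoping gives
\[
\ISS(x)\,h(\ISS(x))^{-1}=\prod_{k=1}^N\bigl(\varepsilon+C(\ISS(x)_{0,k-1},\delta x_k)\bigr).
\]
Hence the coefficient of a nonempty word $w$ in $s\,h(s)^{-1}$ equals $\sum\langle s,\Sigma(C_{w_1},\dots,C_{w_k})\rangle$ whenever $s$ is a signature. The sum runs over the factorizations of $w$ into nonempty words. As functions of $s\in G$, both expressions are elements of $H$. Since signatures separate $H$, they agree on all of $G$. By Theorem~\ref{thm:structure},
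\begin{equation}\label{eq:prodint}
g=\Bigl(\sum_{k\ge0}\int_{y_1<\dots<y_k}m_C(dy_1)\cdots m_C(dy_k)\Bigr)h(g),\qquad m_C=\sum_wm_{C_w}w .
\end{equation}

Now truncate all series at a fixed weight, and let $\mathcal S$ be the closure of the set of truncated signatures. It suffices to prove that $g\in\mathcal S$. The closed semigroup $\mathcal S$ contains $e^z=\lim_k\Xi(z/k)^k$. By Chow's theorem, every truncated shuffle character over $A$ is a product of such exponentials. So $\mathcal S$ contains $h(s)^{\pm1}$ and $\varepsilon+C(s,z)$ for all $s\in G$ and $z\in\R^d$.

Let $C^{(2)}$ be the part of $C$ of degree two in $z$, and let $W$ be the closed convex cone generated by its values. We have $(\varepsilon+C(s,z/\sqrt k))^k\to\exp C^{(2)}(s,z)$. By the Lie product formula, $\exp W\subset\mathcal S$.

We claim that $m_C^0$ takes values in $W$. Let $\xi$ be a linear form that is nonnegative on $W$. Then $c=\xi(C^{(2)})=\sum u_{ij}z_iz_j$, where $(u_{ij})$ is a symmetric matrix over $H_0$ that is positive semidefinite on $G$. By Theorem~\ref{thm:structure}(2), $\xi(m_C^0)=m_c^0$. So it is enough to show that $m_c\ge0$, that is, $\mu(p(\tau)^2c)\ge0$ for all polynomials $p$. This holds under each of the three hypotheses.
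\begin{itemize}
\item For strongly $\bullet$-positive $g$, it holds by definition.
\item For $d=1$ we have $H_0=\R[X_1]$, so $u_{11}$ is a sum of squares.
\item In the bounded case, $H_0$ acts on $\cH$ by commuting bounded operators. Each character of $H_0$ extends to $H$: before applying $\Psi$, extend it by zero on words containing a longer bracket. Thus $(u_{ij})$ is positive semidefinite on the joint spectrum, and $\sum_{i,j}(u_{ij}\,p(\tau)z_i,p(\tau)z_j)\ge0$.
\end{itemize}

Finally, approximate $m_C$ in total variation by keeping finitely many atoms and averaging the density of $m_C^0$ over the intervals of a fine partition. For such a measure, the sum in \eqref{eq:prodint} is a finite product of elements of $\exp W$ and factors $\varepsilon+C(s_j,\zeta_j)$. It therefore lies in $\mathcal S$. The truncated sum is continuous in total variation, so $g\in\mathcal S$.
\end{proof}

\begin{example}\label{ex:motzkin}
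For $d\ge2$, the word ``strongly'' cannot be removed. There are a positive functional $\Lambda$ on $\R[y_1,\dots,y_d]$ with $\Lambda(1)=1$ and a polynomial $P\ge0$ with $\Lambda(P)<0$ \cite{BCJ}. Let $v$ be the first basis vector of $\R^d$, and put $B=\Lambda(C^{(2)}(e^y,v))$. We claim that $g=e^B$ is a character and that, for $c\in\cI^2$ with quadratic part $c^{(2)}$,
\[
\langle g,\Sigma c\rangle=\int_0^1\Lambda\bigl(c^{(2)}(e^{tB}e^y,v)\bigr)\,dt .
\]
Suppose first that $\Lambda$ is replaced by a finitely supported probability with weights $\lambda_y$. For each $y$ in turn, move to $y$ along a finely sampled segment, make the step $\sqrt{\lambda_y/k}\,v$, and retrace both moves with fine sampling. Repeat this $k$ times. Refining the sampling and then letting $k\to\infty$ proves the claim, by \eqref{eq:sum}. Each identity in the claim is polynomial in finitely many moments, and the moments of such probabilities are Zariski dense. So the claim holds for $\Lambda$ itself. It shows that $g$ is $\bullet$-positive, although $\langle g,\Sigma(P(X)z_1^2)\rangle<0$.
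\end{example}

\subsection{Time series of given length}

\begin{theorem}\label{thm:finite}
Let $N\ge1$. A series $g\in H'$ is the iterated-sums signature of a real time series with at most $N$ increments if and only if it is a character and $\langle g,w\rangle^2\le N\langle g,w\bullet w\rangle$ for all $w\in H^+$.
\end{theorem}

\begin{proof}
Necessity is the Cauchy--Schwarz inequality applied to \eqref{eq:sum}. Conversely, the hypothesis makes $g$ $\bullet$-positive, and provides $v\in\cH$ with $\|v\|^2\le N$ and $\mu(a)=(a,v)$ on $\cI$. Then $(\sJ(a)v,b)=\mu(ab)=(a,b)$, so $a=\sJ(a)v$. By \eqref{eq:diag}, the $v_j$ form an orthonormal basis of $\cH$. The same identity gives $(v,v_j)=1$. Hence there are $k\le N$ atoms $t_1<\dots<t_k$. Writing $a_j=a(s_j,\zeta_j)$, we get $\mu(a)=\sum_ja_j$ from \eqref{eq:atom}. If $k=0$, then $g=\varepsilon$.

Otherwise, we claim that $\langle s_j,\Sigma a\rangle=\sum_{i<j}a_i$ for all $a\in\cI$. For $a\in\cI^2$ this is Theorem~\ref{thm:structure}(3) with $\tilde c=q$. In general, choose $c=p(\tau)q$ with $c_j=1$ and $c_i=0$ for $i\ne j$. Applying $g$ to $\Sigma a\star\Sigma c$ yields
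\[
\sum_ia_i=\langle s_j,\Sigma a\rangle+\sum_{i>j}a_i+a_j,
\]
which proves the claim. It follows that $s_1=\varepsilon$, $s_{j+1}=s_j\Xi(\zeta_j)$ and $g=s_k\Xi(\zeta_k)$.
\end{proof}

\section{Expected signatures of martingales}\label{sec:mart}

All martingales take values in $\R^d$ and start at $0$. A martingale is \emph{simple} if it has finitely many steps and is defined on a finite probability space. We write $M_\infty$ for the terminal value.

For a c\`adl\`ag martingale $M$, put $M^{[i]}=M^i$ and let $M^{[\fa i]}$ be the quadratic covariation of $M^\fa$ and $M^i$. The signature of $M$ is defined by
\[
\langle S_t(M),\e\rangle=1,\qquad
\langle S_t(M),u\succ\fa\rangle=\int_{(0,t]}\langle S_{r-}(M),u\rangle\,dM_r^\fa .
\]
For piecewise constant $M$ this is the iterated-sums signature. If $\fa$ has weight $k\ge2$, the total variation of $M^\fa$ is at most $(\sum_iM_\infty^{[ii]})^{k/2}$. Induction with the H\"older and Burkholder--Davis--Gundy inequalities therefore gives
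\begin{equation}\label{eq:bdg}
\Bigl\|\sup_t|\langle S_t(M),u\rangle|\Bigr\|_{L^p}\le C_{p,n,d}\,\|M_\infty\|_{L^{pn}}^n
\end{equation}
for words $u$ of weight $n\ge1$, for $p\ge2$, and for $M$ bounded in $L^{pn}$.

\begin{theorem}\label{thm:mart}
For $\ell\in H'$ the following are equivalent.
\begin{enumerate}
\item[(a)] We have $\ell(\e)=1$ and, for all $u\in H$, $w\in H^+$ and $i\in A$,
\[
\ell(u\succ[i])=0,\qquad \ell(u\star u)\ge0,\qquad \ell(w\bullet w)\ge0,\qquad \ell(\theta\star u\star u)\ge0 .
\]
\item[(b)] $\ell$ is a limit of series $\E\ISS(M)$, where each $M$ is a martingale with finitely many steps in the closed unit ball.
\item[(c)] $\ell=\E S_\infty(M)$ for a c\`adl\`ag martingale $M$ in the closed unit ball.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. Up to the end of Proposition~\ref{prop:burkholder}, we fix $\ell$ satisfying (a). The equations in (a) say that
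\begin{equation}\label{eq:M}
\mu(uz_i)=0\qquad(u\in H).
\end{equation}

\subsection{Moment estimates}

\begin{lemma}\label{lem:Xz}
We have $\ell(|X|^{2n})\le1$ for all $n$. The elements $X_i$ and $z_i$ are bounded for $\nu$.
\end{lemma}

\begin{proof}
The first claim follows from $\ell(\theta|X|^{2n})\ge0$. Put $Y_t=X+tz$. The second derivative of $|Y_t|^{2n+2}$ in $t$ is $(2n+2)|Y_t|^{2n}q$ plus a sum of squares of elements of $\cI$. Taylor's formula and \eqref{eq:M} give
\[
\int_0^1(1-t)\,\nu(|Y_t|^{2n})\,dt\le\mu(\delta|X|^{2n+2})\le1 .
\]
Thus $\sum_n2^{-n}\nu(|Y_t|^{2n})<\infty$ for almost every $t$. So $X_i+tz_i$ is bounded for two different values of $t$, and the lemma follows.
\end{proof}

Let $\varphi$ be a positive functional on a commutative unital algebra $\cA$. From now on $p$ runs over $2,4,8,\dots$, and $\|r\|_p=\varphi(r^p)^{1/p}$. Repeated use of the Cauchy--Schwarz inequality gives
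\[
|\varphi(r_1\cdots r_p)|\le\|r_1\|_p\cdots\|r_p\|_p,\qquad \|r_1r_2\|_p\le\|r_1\|_{2p}\|r_2\|_{2p}.
\]
By the binomial formula, the $\|\cdot\|_p$ are seminorms. The Hausdorff completion $\hat\cA$ for all of them is an algebra, and $\varphi$ extends to a positive functional on it.

\begin{lemma}\label{lem:completion}\leavevmode
\begin{enumerate}
\item If $r\in\hat\cA$ and $\|r\|_p=O(p)$, then $r$ is a limit of bounded elements of the closed unital subalgebra that it generates.
\item If the bounded elements are dense in $\hat\cA$, there are a compact space $\Omega$ with a finite Radon measure and an algebra embedding $\hat\cA\to\bigcap_pL^p(\Omega)$ taking $\varphi$ to the integral. The bounded elements go to a uniformly dense subalgebra of $C(\Omega,\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Hamburger's theorem, the numbers $\varphi(r^n)$ are the moments of a measure $\rho$ on $\R$. This measure has an exponential moment, so polynomials are dense in every $L^p(\rho)$. Hence $P\mapsto P(r)$ extends to a morphism $\bigcap_pL^p(\rho)\to\hat\cA$ preserving all the norms. Take the images of the truncations of the identity function.

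(2) By Lemma~\ref{lem:bounded}, the bounded elements act as commuting bounded self-adjoint operators on the completion for $\|\cdot\|_2$. Let $\Omega$ be the spectrum of the $C^*$-algebra they generate, with the spectral measure of the vector $1$. The Gelfand transform preserves $\varphi$, hence every $\|\cdot\|_p$, and so it extends to $\hat\cA$.
\end{proof}

Let $\hat H$ and $\hat\cR$ be the completions for $\ell$ and $\nu$, with seminorms $\|\cdot\|_{\ell,p}$ and $\|\cdot\|_{\nu,p}$. Let $\cP$ be the closure of $H$ in $\hat\cR$. It plays the role of the predictable integrands. To a pair $(\alpha,\beta)\in H^d\times\cR^{d\times d}$ we associate
\begin{equation}\label{eq:pair}
\gamma_i=\alpha_i+\sum_j\beta_{ij}z_j,\qquad u=\Sigma\Bigl(\sum_i\gamma_iz_i\Bigr).
\end{equation}

\begin{proposition}\label{prop:estimate}
Let $K$ be the largest of the numbers $\|\alpha_i\|_{\nu,p}$ and $\|\beta_{ij}\|_{\nu,p}$. Then
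\[
\|u\|_{\nu,p}+\|u\|_{\ell,p}\le C\,p\,K,
\]
where $C$ does not depend on $p$, $\alpha$ or $\beta$.
\end{proposition}

\begin{proof}
Expanding $(u+\delta u)^p$ gives $\delta(u^p)=pu^{p-1}\alpha\cdot z+\sum_{i,j}\Gamma_{ij}z_iz_j$, where
\[
\Gamma_{ij}=pu^{p-1}\beta_{ij}+\sum_{k=2}^p\binom pk u^{p-k}(\delta u)^{k-2}\gamma_i\gamma_j .
\]
Next, $\delta(\theta u^p)=u^p\delta\theta+\theta'\delta(u^p)$ and $\delta\theta=-2X\cdot z-q$. Hence, modulo the span of the elements $v\succ[i]$,
\begin{equation}\label{eq:energy}
\Sigma(u^pq)+\theta u^p\equiv\sum_{i,j}\Sigma\Bigl(\bigl(\theta'\Gamma_{ij}-p(2X_j+z_j)u^{p-1}\alpha_i\bigr)z_iz_j\Bigr).
\end{equation}

By \eqref{eq:cs} and Lemma~\ref{lem:bounded}, $|\mu_{ij}(b\,r_1\cdots r_p)|\le\|b\|_\infty\prod_k\|r_k\|_{\nu,p}$ for bounded $b$. By Lemma~\ref{lem:Xz}, the elements $\theta'$ and $2X_j+z_j$ are bounded, and $\|\gamma_i\|_{\nu,p}$ and $\|\delta u\|_{\nu,p}$ are at most $C_0K$ for some $C_0\ge1$. Put $y=\|u\|_{\nu,p}$. Applying $\ell$ to \eqref{eq:energy} and using $\ell(\theta u^p)\ge0$, we find
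\[
y^p\le C_1\bigl((y+C_0K)^p-y^p\bigr).
\]
Here $C_0$ and $C_1$ depend only on $\ell$. Thus $(1+1/C_1)^{1/p}y\le y+C_0K$, and $y\le pC_0K/\log(1+1/C_1)$. Finally, $\ell(u^p)=\sum_{i,j}\mu_{ij}(\Gamma_{ij})\le d^2(y+C_0K)^p$.
\end{proof}

Consequently \eqref{eq:pair} extends continuously to all pairs $(\alpha,\beta)\in\cP^d\times\hat\cR^{d\times d}$. Each such pair has a \emph{running value} $u\in\cP$ and a \emph{terminal value} $u^\infty\in\hat H$, which satisfy the same estimate. We keep the notation $\delta u=\sum_i\gamma_iz_i$.

\begin{lemma}\label{lem:dense}
The bounded elements are dense in each of $\cP$, $\hat\cR$ and $\hat H$.
\end{lemma}

\begin{proof}
We show by induction on the length that every word is a limit of bounded elements, both in $\cP$ and in $\hat H$. The word $v\succ\fa$ comes from a pair with a single nonzero entry. This entry is $\alpha_i=v$ if $\fa=[i]$, and otherwise it is some $\beta_{ij}$ equal to $v$ times a monomial in $z$. By induction, the pair is a limit of pairs with bounded entries. For those, Proposition~\ref{prop:estimate} shows that the running and terminal values have norms $O(p)$. Lemma~\ref{lem:completion}(1) completes the induction. The claim for $\hat\cR$ follows because the $z_i$ are bounded.
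\end{proof}

\subsection{An It\^o formula}

By Lemmas~\ref{lem:completion} and~\ref{lem:dense}, we may regard the elements of $\hat H$ as random variables with expectation $\E_\ell$, and those of $\hat\cR$ as functions on a finite measure space $(\Omega,\nu)$. All of them have moments of every order. By \eqref{eq:cs}, there are densities $\kappa_{ij}\in L^2(\nu)$ with $\mu_{ij}(r)=\int r\kappa_{ij}\,d\nu$. For $\xi\in\R^d$ we have
\[
\mu(r^2(\xi\cdot z)^2)\ge0,\qquad \sum_i\mu_{ii}=\nu,\qquad \mu_{ij}(rq)=\nu(rz_iz_j).
\]
Hence, almost everywhere, the symmetric matrix $\kappa$ is positive semidefinite, has trace one, and satisfies $q\kappa_{ij}=z_iz_j$.

Call a function \emph{moderate} if it is smooth and each of its derivatives has polynomial growth.

\begin{proposition}\label{prop:ito}
Take $m$ pairs in $\cP^d\times\hat\cR^{d\times d}$, and regard $u$, $u^\infty$, $\beta_{ij}$ and $\gamma_i$ as $\R^m$-valued. For every moderate $U\colon\R^m\to\R$,
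\[
\E_\ell\,U(u^\infty)-U(0)=\int\sum_{i,j}\kappa_{ij}\Gamma^U_{ij}\,d\nu,
\]
where
\[
\Gamma^U_{ij}=\nabla U(u)\cdot\beta_{ij}+\int_0^1(1-t)\,\nabla^2U(u+t\,\delta u)(\gamma_i,\gamma_j)\,dt .
\]
\end{proposition}

\begin{proof}
For polynomial $U$ and pairs in $H^d\times\cR^{d\times d}$, the left-hand side is $\mu(U(u+\delta u)-U(u))$. The identity then follows from Taylor's formula and \eqref{eq:M}. By continuity it holds for polynomial $U$ and all pairs.

Suppose next that the pairs have bounded entries. Then $\gamma_i$ and $\delta u$ are bounded, while $u$ and $u^\infty$ have exponential moments by Proposition~\ref{prop:estimate}. Fix $\xi\in\R^m$ and take $U(y)=e^{\lambda\xi\cdot y}$. Both sides are holomorphic in $\lambda$ in a strip around the imaginary axis, and they have the same Taylor series at $0$. So they agree on that axis. By Fourier inversion, the identity holds for $U\in C_c^\infty$.

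For such $U$, both sides are continuous in the pairs, so Lemma~\ref{lem:dense} removes the boundedness assumption. A smooth cutoff and dominated convergence give the result for moderate $U$.
\end{proof}

Fix $n\ge1$. Let $\cG$ be the group of all series with constant term $1$, truncated at weight $n$. We identify it with $\R^m$, using the nonempty words of weight at most $n$ as coordinates. The terminal values of these words form a random element $S^\infty$ of $\cG$. We call $U\colon\cG\to\R$ \emph{superharmonic} if
\[
\E\,U(s\,\Xi(Z))\le U(s)
\]
for every $s\in\cG$ and every centred random vector $Z$ with finitely many values.

\begin{lemma}\label{lem:super}
If $U$ is moderate and superharmonic, then $\E_\ell\,U(S^\infty)\le U(\varepsilon)$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:ito} to the pairs that define the coordinate words, as in the proof of Lemma~\ref{lem:dense}. Their entries are polynomials in $(s,z)\in\cG\times\R^d$, with $u=s$ and $u+\delta u=s\,\Xi(z)$. So $\Gamma^U_{ij}$ is a continuous function of $(s,z)$, and
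\[
\sum_{i,j}\Gamma^U_{ij}(s,z)z_iz_j=U(s\,\Xi(z))-U(s)-\frac{d}{dt}\Big|_{t=0}U(s\,\Xi(tz)).
\]
This is nonpositive. To see it, let $Z$ equal $z$ with probability $\eta$ and $-\eta z/(1-\eta)$ otherwise, and let $\eta\to0$.

Where $z\ne0$ we have $\kappa_{ij}=z_iz_j/q$, so the integrand in Proposition~\ref{prop:ito} is nonpositive. Letting $z\to0$ along rays shows that the quadratic form $\Gamma^U(s,0)$ is negative semidefinite. As $\kappa$ is positive semidefinite, the integrand is also nonpositive where $z=0$.
\end{proof}

\subsection{Construction of the martingale}

\begin{proposition}\label{prop:burkholder}
The series $\ell$ is a limit of expected signatures of simple martingales.
\end{proposition}

At this stage, the martingales are not required to stay in the ball.

\begin{proof}
These expected signatures form a convex set, since one may toss a coin at time zero. By the Hahn--Banach theorem, it suffices to consider $w\in H$ with $\E\langle\ISS(M),w\rangle\le0$ for all simple $M$, and to prove that $\ell(w)\le0$. Let $n\ge1$ bound the weights of the words in $w$, and let $\eta>0$. On $\cG$ define
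\[
F(s)=\langle s,w\rangle-\eta|X(s)|^{2n},\qquad
U(s)=\sup_{M\text{ simple}}\E F(s\ISS(M)).
\]
Then $U\ge F$ and $U(\varepsilon)\le0$. With $y=\|M_\infty\|_{L^{2n}}$, estimate \eqref{eq:bdg} gives
\[
\E F(s\ISS(M))\le C(1+|s|)(1+y^n)-\eta\bigl(2^{1-2n}y^{2n}-|X(s)|^{2n}\bigr).
\]
Hence $U$ has polynomial growth. Moreover, for $s$ in a bounded set, the supremum may be restricted to martingales with $y$ bounded. The corresponding functions of $s$ are polynomials with bounded degrees and coefficients, so $U$ is continuous. Following a first step $Z$ by nearly optimal martingales shows that $U$ is superharmonic.

Let $\rho$ be a smooth, compactly supported probability density on $\cG$. Right translations preserve Lebesgue measure, so we may put
\[
U_\rho(s)=\int U(rs)\rho(r)\,dr=\int U(r)\rho(rs^{-1})\,dr .
\]
The first expression shows that $U_\rho$ is superharmonic. The second shows that it is moderate, because the group operations are polynomial. Define $F_\rho$ in the same way. By Lemma~\ref{lem:super},
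\[
\E_\ell F_\rho(S^\infty)\le\E_\ell\,U_\rho(S^\infty)\le U_\rho(\varepsilon).
\]
As the support of $\rho$ shrinks to $\varepsilon$, the polynomial $F_\rho$ tends to $F$ coefficientwise. We obtain $\ell(w)-\eta\,\ell(|X|^{2n})\le U(\varepsilon)\le0$. Now let $\eta\to0$.
\end{proof}

To pass to continuous time we use two standard results on the Skorokhod topology. The first is Chentsov's criterion \cite[Theorem VI.4.1]{JS}. It implies that c\`adl\`ag processes that vanish on $[0,1)$ and satisfy
\begin{equation}\label{eq:chentsov}
\E\bigl[|M_s-M_r|^2|M_t-M_s|^2\bigr]\le4(t-r)^2\qquad(r\le s\le t)
\end{equation}
form a tight family.

The second is a case of \cite[Theorem 2.2]{KP}. Let adapted c\`adl\`ag processes $(Y^k,Z^k)$ converge in law to $(Y,Z)$. Suppose that each component of $Z^k$ is a martingale with bounded second moments, or a process with bounded expected total variation, uniformly in $k$. Then $(Y^k,Z^k,\int Y^k_-dZ^k)$ converges in law to $(Y,Z,\int Y_-dZ)$.

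Covariations are expressed through such integrals by integration by parts. So we can apply this result first to the processes $M^\fa$, and then to words of increasing length. Suppose that martingales $M^k$, uniformly bounded in every $L^p$, converge in law to $M$. Then $M$ is a martingale bounded in every $L^p$, and \eqref{eq:bdg} gives
\begin{equation}\label{eq:stable}
\E S_t(M^k)\to\E S_t(M)\quad\text{for all but countably many }t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
The implication (b)$\Rightarrow$(a) follows from \eqref{eq:sum} and the character property. For (c)$\Rightarrow$(b), sample $M$ on the grid $2^{-k}\mathbb N$, apply \eqref{eq:stable}, and let $t\to\infty$.

Assume (a). By Proposition~\ref{prop:burkholder}, there are simple martingales $M^k$ with $\E\ISS(M^k)\to\ell$. In particular $\E|M^k_\infty|^{2n}\to\ell(|X|^{2n})\le1$ for every $n$.

We embed each $M^k$ in continuous time, omitting $k$ from the notation. Let $Z_j$ be the increments, $(\mathcal F_j)$ the filtration, and $v_j=\E[|Z_j|^2\mid\mathcal F_{j-1}]$. Let the $j$-th step occur at the time
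\[
T_j=1+\sum_{i\le j}v_i+\sum_{i<j}|Z_i|^2 .
\]
Nonzero steps occur at distinct times, so the signature is unchanged. Since $T_j$ is $\mathcal F_{j-1}$-measurable, $N(t)=\#\{j:T_j\le t\}$ is a stopping time. Thus $M_t=\sum_{j\le N(t)}Z_j$ is a martingale.

We check \eqref{eq:chentsov}. The product in it vanishes outside the event $B=\{N(r)<N(s)<N(t)\}$, which belongs to $\mathcal F_{N(s)}$. On $B$ we have $\sum_{N(s)<j\le N(t)}v_j\le t-r$, and therefore
\[
\E\bigl[|M_t-M_s|^2\mid\mathcal F_{N(s)}\bigr]\le t-r .
\]
Also on $B$, we have $M_s-M_r=Z_{N(r)+1}+R$ with $R=\sum_{N(r)+1<j\le N(s)}Z_j$, and $|Z_{N(r)+1}|^2\le t-r$. Finally,
\[
\E|R|^2=\E\sum_{N(r)+1<j\le N(s)}v_j\le t-r .
\]
These three bounds give \eqref{eq:chentsov}.

Along a subsequence, $M^k$ therefore converges in law to a martingale $M$. By Fatou's lemma, $\E|M_t|^{2n}\le1$ for all $n$ and $t$, so $M$ stays in the unit ball. The time of the last step of $M^k$ has expectation at most $1+2\E|M^k_\infty|^2$. By Markov's inequality and \eqref{eq:bdg},
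\[
\sup_k\E\bigl|\langle S_\infty(M^k)-S_t(M^k),u\rangle\bigr|\le C_u\,t^{-1/2}\qquad(u\in H).
\]
Together with \eqref{eq:stable}, this shows that $\ell=\E S_\infty(M)$.
\end{proof}

\begin{remark}
Further constraints can be added to (a). The martingale in (c) is continuous exactly when $\ell(\Sigma(q^2))=0$. Its terminal law is prescribed by the linear equations that fix $\ell$ on $\R[X]$.

The last condition in (a) cannot simply be dropped. Translate the functional $\Lambda$ and the polynomial $P$ of Example~\ref{ex:motzkin} so that $\Lambda(y_i)=0$. Then $\ell=\Lambda(\Xi(y))$ satisfies all the other conditions, but $\ell(P(X))<0$.
\end{remark}

\subsection{Martingale inequalities}

Let $\mathcal C\subset H$ be the convex cone generated by
\[
\pm\,u\succ[i],\qquad u^2,\qquad \theta u^2,\qquad \Sigma(a^2),\qquad \Sigma(\theta a^2),\qquad \Sigma(\theta'a^2),
\]
where $u\in H$, $a\in\cI$ and $i\in A$. On a time series that starts at $0$ and stays in the unit ball, the first of these is the gain of a polynomial trading strategy. The others are visibly nonnegative.

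\begin{theorem}\label{thm:sos}
Let $w\in H$. Then $\E\langle\ISS(M),w\rangle\ge0$ for all martingales with finitely many steps in the closed unit ball if and only if $w+\eta\e\in\mathcal C$ for every $\eta>0$.
\end{theorem}

\begin{proof}
Sufficiency is clear. For necessity, write $v_1\le v_2$ if $v_2-v_1\in\mathcal C$. We first show that every element of $H$ is dominated by a multiple of $\e$.

Let $\mathcal B$ be the set of $r\in\cR$ such that $\Sigma(r^2q)\le C\e$ for some $C$. It is a linear subspace. It is stable under multiplication by $X_i$ and by $X_i+z_i$, thanks to the generators involving $\theta$ and $\theta'$. It contains $\e$, because $\e-\Sigma q=\theta+2\sum_i[i]\succ[i]$. For $\lambda>0$ and $r_1,r_2\in\cR$, completing a square gives
\begin{equation}\label{eq:young}
\pm2\,\Sigma(r_1r_2z_iz_j)\le\lambda\,\Sigma(r_1^2q)+\lambda^{-1}\Sigma(r_2^2q).
\end{equation}

Let $u=v\succ\fa$ be a word with $v\in\mathcal B$. Its defining pair has $\alpha_i,\beta_{ij},\gamma_i\in\mathcal B$. Identity \eqref{eq:energy} with $p=2$ yields
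\[
\Sigma(u^2q)\le\sum_{i,j}\Sigma\bigl((u\,r_{ij}+\theta'\gamma_i\gamma_j)z_iz_j\bigr),\qquad
r_{ij}=2\theta'\beta_{ij}-2(2X_j+z_j)\alpha_i\in\mathcal B .
\]
By \eqref{eq:young}, the right-hand side is at most $\frac12\Sigma(u^2q)+C\e$. Hence $u\in\mathcal B$, and by induction $\mathcal B=\cR$. Every nonempty word has the form $v\succ[i]$ or $\Sigma(rz_iz_j)$, so \eqref{eq:young} proves the domination.

Thus $\e$ is an algebraic interior point of $\mathcal C$. If $w+\eta\e\notin\mathcal C$, the separation theorem provides a nonzero $\ell$ that is nonnegative on $\mathcal C$ and has $\ell(w+\eta\e)\le0$. By domination $\ell(\e)>0$, so we may assume that $\ell(\e)=1$. Then $\ell$ satisfies (a) of Theorem~\ref{thm:mart}, and (b) gives $\ell(w)\ge0$. This is a contradiction.
\end{proof}

Let $\mathcal C_k$ be the subcone obtained by requiring $u$ and $\Sigma a$ to have weight at most $k$. Minimizing $\lambda$ subject to $\lambda\e-w\in\mathcal C_k$ is a finite semidefinite program. By Theorem~\ref{thm:sos}, its values decrease, as $k\to\infty$, to the sharp constant $\sup_M\E\langle\ISS(M),w\rangle$ over all martingales in the ball and all time horizons.

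\section{Conclusion / Outlook}

The range of the iterated-sums signature, its closure, and the expected signatures of bounded martingales are all cut out by positivity conditions on the quasi-shuffle algebra.

The results carry over to the generalized signatures of \cite{DET2}. For $f\in t+t^2\R[[t]]$, it is shown there that $\ISS^f(x)=\ISS(x)\circ\Psi_f$. The map $\Psi_f$ fixes the brackets and carries the deformed operations $\star_f,\succ_f,\bullet_f$ to $\star,\succ,\bullet$. Hence Theorem~\ref{thm:finite}, the case $d=1$ of Theorem~\ref{thm:chow}, and the equivalence of (a) and (b) in Theorem~\ref{thm:mart} hold verbatim for $\ISS^f$ with the deformed operations. The remaining statements apply after composing with $\Psi_f^{-1}$.

Two questions are left open. Our criteria concern whole series, and we give no rate of convergence for the truncated semidefinite programs. We also do not know which tail conditions on the terminal value can replace boundedness in Theorem~\ref{thm:mart}.

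\end{document}
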